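\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ir}{\operatorname{IR}}
\newcommand{\poe}{\operatorname{PoE}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ms}[1]{\lVert #1\rVert}

\title{The Price of Equality in Network Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how equal the costs of identical, selfish agents can be when links are scarce, and how much efficiency equality consumes. In the bounded budget game with $n$ agents and a large common budget $k=o(n^{1/3})$, we find a sharp threshold. The ratio of highest to lowest cost can be brought down to $1+(1+o(1))/(2k)$ in an efficient Nash equilibrium. Bringing it to $1+\gamma/k$, for any fixed $\gamma<1/2$, raises the social cost by a factor of at least $3/2-o(1)$. For an infinite family with $k\sim n^{1/3}/2$, the price of exact equality tends to precisely $3/2$. We also show that constant budgets do not make inequality inevitable. For infinitely many fixed $k$, we construct arbitrarily large $2k$-regular equilibria whose cost ratio tends to $1$. They have logarithmic diameter, and they are also equilibria of the game of Fabrikant et al.\ at edge prices that are a small constant multiple of $n$.
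\end{abstract}

\section{Introduction}

Agents who have the same resources and the same goals need not fare equally well in equilibrium. In a network, a few of them may become hubs and profit from links that others pay for. Johnson and D'Souza \cite{JD} measured this effect by the \emph{inequality ratio}, the highest individual cost divided by the lowest. They studied how large the ratio can be in a Nash equilibrium, and whether efficiency requires inequality. In the bounded budget game of Ehsani et al.\ \cite{Eh}, where each of $n$ agents builds $k$ links, they observed that no efficient equilibrium has equal costs when $k$ is well below $\sqrt n$.

That observation concerns exact optimality and exact equality. It does not say whether the conflict disappears once we give up a negligible amount of efficiency, or whether scarce links can support equality at any price. This paper takes up both questions.

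Section~\ref{sec:lower} shows that the conflict is substantial. For large $k=o(n^{1/3})$, every equilibrium whose social cost is bounded away from $3/2$ times the optimum, from below, has inequality ratio at least $1+(1-o(1))/(2k)$. A moderate sacrifice of efficiency even makes matters worse: if the social cost is also bounded away from the optimum, the ratio is $1+\Omega(1/\sqrt k)$. Section~\ref{sec:tight} shows that efficient equilibria attain $1+(1+o(1))/(2k)$. It also gives a family with $k\sim n^{1/3}/2$ in which the cheapest equilibrium with exactly equal costs has $3/2+o(1)$ times the optimal social cost.

Section~\ref{sec:constant} treats the most severe scarcity, where $k$ stays fixed as $n$ grows. For infinitely many constants $k$ we build equilibria in which all agents have the same degree and the inequality ratio is $1+O(1/\log n)$. Their social cost is $\Theta(\log n)$ times the optimum. To our knowledge these are the first equilibria of bounded degree and unbounded average distance in the uniform budget game. They are also stable in the game of Fabrikant et al.\ \cite{Fab}, where they give a Price of Anarchy of $\Omega(\log n)$ at edge price $\beta n$ for every sufficiently small constant $\beta>0$. This answers a question of Schlegel \cite{Sch} that was left open in \cite{ABGL}.

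Section~\ref{sec:con} lists what remains open. Supporting proofs appear in Appendix~\ref{app}.

\section{Preliminaries}

\subsection{Network Formation Games}

Each agent $x$ in a set $N$ of $n$ agents chooses a set $s_x\subseteq N\setminus\{x\}$ and buys an edge to each of its members. The profile $s$ induces an undirected graph with distance function $\ell$. In the uniform {\sc Undirected Bounded Budget Connections} (UBBC) game \cite{Eh}, we require $|s_x|\le k$, and $x$ has cost $c_x=\sum_t\ell(x,t)$. In the {\sc Undirected Connections} (UC) game \cite{Fab}, there is no budget, and $x$ additionally pays $\alpha|s_x|$. The social cost is $C(s)=\sum_xc_x$. A profile is \emph{efficient} if it attains the minimum social cost $C^*$. It is a \emph{Nash equilibrium} if no agent can lower its cost by changing only its own set. We consider connected equilibria only, so that costs are finite.

\begin{fact}[\cite{Eh,JD}]\label{fact:two}
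A uniform UBBC profile with $nk$ distinct edges and diameter $2$ is an efficient Nash equilibrium. Its social cost is $2n(n-1)-2nk$.
\end{fact}

Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} recently proved that the Price of Anarchy of the UC game is $\Omega(\sqrt{\log n/\log\log n})$, for suitable $\alpha=o(n)$. Their networks derive from the flag graphs of Cames van Batenburg and Korsky \cite{CK}. They are also budget equilibria, with nearly equal budgets and nearly equal costs, but the budgets grow with $n$. Our stability proofs share two ideas with theirs: every edge should be the only short route to many targets, and every agent should own only half of its edges. Finite geometries were used to build equilibria earlier by Albers et al.\ \cite{Al}. For directed links, Laoutaris et al.\ \cite{La} showed that agents have similar costs in every equilibrium of the uniform budget game.

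\subsection{The Price of Equality}

Following \cite{JD}, let $\ir(s)=\max_xc_x/\min_xc_x$, and call $s$ \emph{egalitarian} if $\ir(s)=1$. For the uniform UBBC game and a tolerance $\gamma\ge0$, define the \emph{price of equality} by
\[
\poe_\gamma(n,k)=\min\{C(s)/C^*: s\text{ is a Nash equilibrium and }\ir(s)\le1+\gamma/k\}.
\]
The minimum of the empty set is $\infty$. The case $\gamma=0$ asks for exact equality.

\section{Inequality Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\delta>0$, $0<\rho<1/2$ and $0\le\gamma<1/2-\rho$. There are $k_0$ and $c>0$ such that the following holds whenever $k_0\le k\le(\rho n)^{1/3}$. Let $s$ be a Nash equilibrium of the uniform UBBC game with $C(s)\le(3/2-\delta)C^*$. Then:
\begin{enumerate}
\item $\ir(s)>1+\gamma/k$. In particular, $\poe_\gamma(n,k)>3/2-\delta$.
\item If also $C(s)\ge(1+\delta)C^*$, then $\ir(s)\ge1+c/\sqrt k$.
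\end{enumerate}
\end{theorem}

The proof runs as follows. Below average distance $3$, a few random links bring almost everyone within three hops. An agent can therefore imitate any other agent at little expense, while keeping the edges that were bought to it. If costs are nearly equal, those edges must be nearly worthless. A double count shows that this is possible only when almost all distances are $2$. In that case some hub is adjacent to about $n/k$ agents, and it can turn this into an advantage of the same size.

We may assume that $\ir(s)\le1+k^{-1/2}$, so that every cost is at most $(3-\delta)n$. Implied constants depend only on $\delta,\rho,\gamma$, and $o(1)$ refers to $k\to\infty$, uniformly in $n$. Note that $k/n=O(k^{-2})$.

Write $\ms X=|X|/n$, and let $\Gamma(X)$ consist of $X$ and all its neighbors. For an agent $x$, let $B(x)$ be its ball of radius $2$, and put
\begin{gather*}
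\In(x)=\{y:x\in s_y\},\qquad A(x)=\Gamma(s_x),\qquad I(x)=\Gamma(\In(x)),\\
\mu(x)=\ms{\Gamma(x)},\qquad \eps(x)=1-\ms{B(x)},\qquad e(x)=\frac1n\sum_t(\ell(x,t)-2)_+ .
\end{gather*}
Then $B(x)=\{x\}\cup A(x)\cup I(x)$, $e(x)\ge\eps(x)$, and
\begin{equation}\label{eq:cost}
c_x/n=2-\mu(x)+e(x)-1/n .
\end{equation}
Since $\mu(x)\le\ms{B(x)}$, this gives $\ms{B(x)}\ge\delta/3$. For a uniformly random agent $u$,
\begin{equation}\label{eq:avg}
\E\mu(u)\le\frac{2k+1}n,\qquad \E\ms{I(u)}\le\frac1n\sum_y|s_y|\mu(y)\le\frac{k(2k+1)}n=O(1/k).
\end{equation}
Finally, set
\[
\eps=\E\eps(u),\quad \bar\eps=\max_x\eps(x)+\frac1n,\quad \Delta=\frac{\max_xc_x-\min_xc_x}n,\quad \lambda=\Delta+\frac{\ln k}k .
\]
As $\bar\eps\le1-\delta/4$, there is an integer $J=O(\ln k)$ with $\bar\eps^{\,J}\le k^{-2}$. Let $R=\lceil12/\delta\rceil+2$.

\begin{lemma}\label{lem:dev}
If $\ell'$ is the distance after any deviation by $x$, then $c_x\le\sum_t\min\{R,\ell'(x,t)\}$. Consequently, if $Y\subseteq N$, $|Y|+j\le k$ and $U=N\setminus(\Gamma(Y)\cup I(x))$, then
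\begin{equation}\label{eq:dev}
e(x)\le\ms U(1+R\bar\eps^{\,j})+O(k/n).
\end{equation}
\end{lemma}

\begin{proof}
If no new distance from $x$ exceeds $R$, the first claim is the equilibrium condition. Otherwise take $t$ with $\ell'(x,t)>R$, and note that $t\notin\In(x)$. If $t\notin s_x$, put $t'=t$. If $t\in s_x$, let $t'$ be a neighbor of $t$ outside $s_x\cup\{x\}$. Such a neighbor exists because, in equilibrium, $t$ buys $k$ edges or is adjacent to everyone. In both cases $\ell'(x,t')\ge R$, and $t'$ was not adjacent to $x$. So all of $B(t')\setminus\{x\}$ is still within two hops of $t'$. The truncated sum is then at least $(R-2)(\delta n/3-1)>3n>c_x$.

For \eqref{eq:dev}, let $x$ buy edges to $Y$ and to $j$ independent uniformly random agents, omitting itself. The set $s_x\cup\{x\}$ contributes $O(k)$ to the truncated sum. Of the other agents, those in $\In(x)$ are at distance $1$ and those outside $U$ are within distance $2$. Any remaining $t$ is within distance $3$ unless all $j$ random agents miss $B(t)\setminus\{x\}$, which has probability at most $\bar\eps^{\,j}$. Take expectations, and use \eqref{eq:cost} and $\mu(x)\le\ms{\In(x)}+(k+1)/n$.
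\end{proof}

\begin{lemma}\label{lem:unif}
Every agent $x$ satisfies $\mu(x)=O(\lambda)$, $e(x)=\eps+O(\lambda)$, $\eps(x)=\eps+O(\lambda)$ and $\eps\ms{I(x)}=O(\lambda)$.
\end{lemma}

\begin{proof}
Fix $u$, and assign each element of $A(u)$ to a member of $s_u$ that covers it. Discarding the least loaded members leaves a set $Y$ with $|Y|\le k-J$ and $\ms{A(u)\setminus\Gamma(Y)}\le J/k$. By \eqref{eq:dev},
\[
e(x)\le1-\ms{A(u)\cup I(x)}+O(\lambda).
\]
Taking $u=x$ gives $e(x)=\eps(x)+O(\lambda)$. Now let $u$ be random. We have $\E\ms{A(u)}\ge1-\eps-O(1/k)$ by \eqref{eq:avg}, and $\Pr[t\notin A(u)]\ge\eps(t)$ for each $t$. Hence
\[
e(x)\le\eps-\frac1n\sum_{t\in I(x)}\eps(t)+O(\lambda).
\]
On the other hand, comparing $c_x$ with the average cost in \eqref{eq:cost} gives $e(x)\ge\eps+\mu(x)-O(\lambda)$. The first three claims follow, and the displayed sum divided by $n$ is $O(\lambda)$. Substituting $\eps(t)=\eps+O(\lambda)$ gives the fourth.
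\end{proof}

In particular nobody is adjacent to everyone, so $|s_x|=k$ for all $x$. Let $K$ be a sufficiently large constant. The next lemma says that an agent cannot spend many edges on a small part of the network.

\begin{lemma}\label{lem:value}
Suppose $\eps\ge K\lambda$. If $Z\subseteq s_x$ and $0\le j\le|Z|$, then
\[
(|Z|-j)\,\eps/k=O\big(\ms{\Gamma(Z)}+\eps\bar\eps^{\,j}+k/n\big).
\]
\end{lemma}

\begin{proof}
Choose $u$ at random, and let $W$ be a random subset of $s_u$ of size $|Z|-j$. A given $t$ lies in $I(u)$ for at most $k|\Gamma(t)|$ agents $u$, so
\[
\Pr[t\in A(u)]\ge\delta/3-k\mu(t)-1/n .
\]
By \eqref{eq:avg} and Markov's inequality, this is at least $\delta/4$ for all but $O(n/k)$ agents $t$. By Lemma~\ref{lem:unif}, at least $0.8\eps n$ agents outside $B(x)$ satisfy this bound. Each of them lies in $\Gamma(W)$ with probability at least $\delta(|Z|-j)/(4k)$.

Apply \eqref{eq:dev} with $Y=(s_x\setminus Z)\cup W$. We always have $\ms U\le2\eps+\ms{\Gamma(Z)}$, and
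\[
\E\ms U\le\eps(x)+\ms{\Gamma(Z)}+\frac1n-\frac{\delta\eps(|Z|-j)}{5k}.
\]
Since $e(x)\ge\eps(x)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:gap}
$\eps^3=O(k\lambda^2)$.
\end{lemma}

\begin{proof}
We may assume $\eps\ge K\lambda$. Then $\eta=\max_y\ms{I(y)}$ is $O(\lambda/\eps)$, and is at most $\delta/20$. Put $w(x)=\ms{\In(x)}$, so that $\sum_xw(x)=k$. We estimate
\[
S=\sum_x\sum_{y\in s_x}w(x)w(y)
\]
in two ways. For every $x$,
\[
\sum_{y\in s_x}w(y)\ge\ms{A(x)}-k(k+1)/n\ge\delta/3-\eta-o(1)\ge\delta/4 .
\]
Thus $S\ge\delta k/4$.

Next, for any $t$ and $y$, the set $Z=s_t\cap\In(y)$ has $\Gamma(Z)\subseteq I(y)$. Lemma~\ref{lem:value} with $j=J$ gives $|Z|=O(k\lambda/\eps^2)$, a bound that is trivial if $|Z|<J$. Moreover $Z$ is empty unless $t\in I(y)$. Therefore
\[
\sum_{x\in\In(y)}w(x)=\frac1n\sum_t|s_t\cap\In(y)|=O(\eta k\lambda/\eps^2)=O(k\lambda^2/\eps^3).
\]
Thus $S=O(k^2\lambda^2/\eps^3)$. Compare the two estimates.
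\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $C(s)\ge(1+\delta)C^*$, then \eqref{eq:cost} and Lemma~\ref{lem:unif} give $\eps\ge\delta$. Lemma~\ref{lem:gap} then gives $\Delta=\Omega(k^{-1/2})$. Since $\ir(s)\ge1+\Delta/3$, part 2 follows.

For part 1, suppose that $\ir(s)\le1+\gamma/k$. Then $\lambda=O(\ln k/k)$, and Lemma~\ref{lem:gap} gives $\eps\le k^{-0.3}$. All costs are now $(2+o(1))n$, so $\Delta\le(2\gamma+o(1))/k$. We reach a contradiction by proving
\begin{equation}\label{eq:goal}
\Delta\ge(1-2\rho-o(1))/k .
\end{equation}

Consider any $u$ and $Z\subseteq s_u$ with $\ms{I(u)}+\ms{\Gamma(Z)}=O(1/k)$. Then $\ms{\Gamma(s_u\setminus Z)}=1-o(1)$, so some $h\in s_u\setminus Z$ has $\mu(h)\ge(1-o(1))/k$. Apply \eqref{eq:dev} to $h$, with $Y=s_u\setminus(Z\cup\{h\})$ and $j=|Z|+1$. Because $\Gamma(h)\subseteq I(h)\cup s_h\cup\{h\}$, we have $\ms U\le\eps(u)+\ms{I(u)}+\ms{\Gamma(Z)}+O(k/n)$. By \eqref{eq:cost},
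\begin{equation}\label{eq:copy}
\Delta\ge\frac{c_u-c_h}n\ge\frac{1-o(1)}k-\mu(u)-\ms{I(u)}-\ms{\Gamma(Z)}-O(\bar\eps^{\,|Z|+2}).
\end{equation}
Call an agent $y$ \emph{light} if $\mu(y)\le k^{-1.7}$. By \eqref{eq:avg}, all but $o(n)$ agents are light.

\emph{Case 1: $\eps<k^{-0.55}$.} By \eqref{eq:avg}, some $u$ has
\[
\mu(u)+\ms{I(u)}\le(k+1)(2k+1)/n\le(2\rho+o(1))/k .
\]
As $\bar\eps^{\,2}=o(1/k)$, taking $Z=\emptyset$ in \eqref{eq:copy} gives \eqref{eq:goal}.

\emph{Case 2: some light $u$ has $|\In(u)|\le1$.} By Lemma~\ref{lem:unif}, $\ms{I(u)}=o(1)$, so $\ms{A(u)}=1-o(1)$. Fix a shortest path from $u$ to each agent outside $B(u)$. Let $P_h$ be the set of these agents whose path begins with the edge $uh$. Then $\sum_{h\in s_u}(\mu(h)-R\ms{P_h})\ge1-o(1)$, so the term of some $h$ is at least $(1-o(1))/k$.

Let this $h$ buy edges to the other neighbors of $u$, of which there are at most $k$. Ignoring $s_h\cup\{h,u\}$, it now reaches $B(u)$ within two hops. It also reaches every agent outside $B(u)\cup P_h$ at least as quickly as $u$ did, since the chosen path avoids $h$. The first claim of Lemma~\ref{lem:dev} gives $e(h)\le e(u)+R\ms{P_h}+O(k/n)$. By \eqref{eq:cost}, $\Delta\ge(1-o(1))/k$.

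\emph{Case 3: $\eps\ge k^{-0.55}$, and $|\In(u)|\ge2$ for every light $u$.} Nobody buys five edges to light agents. Otherwise Lemma~\ref{lem:value} with $j=4$ would give $\eps/k=O(k^{-1.7}+\eps k^{-1.2})$, which is false. Light agents receive at least $(2-o(1))n$ edges, so at least $(1/3-o(1))n$ agents buy two or more such edges. At least $n/4$ of these buyers are light. Also
\[
\sum_{u\text{ light}}\ms{I(u)}\le4\sum_y\mu(y)=O(k).
\]
Hence some light $u$ with $\ms{I(u)}=O(k/n)$ buys edges to a set $Z$ of two light agents. As $\bar\eps^{\,4}=o(1/k)$, \eqref{eq:copy} gives $\Delta\ge(1-o(1))/k$.
\end{proof}

\section{Equality, Equilibrium, and Scarcity}

We now construct equilibria with little or no inequality. Section~\ref{sec:tight} matches the constants of Theorem~\ref{thm:lower}, and Section~\ref{sec:constant} treats constant budgets.

\subsection{Tightness of the Lower Bound}\label{sec:tight}

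\begin{theorem}\label{thm:tight}
In the uniform UBBC game, as $k\to\infty$:
\begin{enumerate}
\item For all $n\ge k^3$, some efficient Nash equilibrium has $\ir\le1+(1+o(1))/(2k)$.
\item If $k$ is a power of $4$ and $n=8k^3+2k$, some egalitarian Nash equilibrium has social cost $(3/2+o(1))C^*$.
\end{enumerate}
\end{theorem}

Both parts use known graphs from finite geometry, and the proofs are in Appendix~\ref{app}. Together with Theorem~\ref{thm:lower}, part 1 locates the threshold. For $k\to\infty$ with $k=o(n^{1/3})$ and fixed $\gamma$,
\[
\poe_\gamma=1\ \text{ if }\gamma>1/2,\qquad \poe_\gamma\ge3/2-o(1)\ \text{ if }\gamma<1/2 .
\]
Along the family of part 2, we have $\poe_\gamma\to3/2$ for every $0\le\gamma<3/8$.

\subsection{Equality with Constant Budgets}\label{sec:constant}

\begin{theorem}\label{thm:constant}
Equality in the limit can be sustained with a bounded number of edges per agent:
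\begin{enumerate}
\item Let $k$ be a sufficiently large multiple of $8072$. For infinitely many $n$, the uniform UBBC game has a $2k$-regular Nash equilibrium in which every cost is $(\log_kn+O(1/k))n$.
\item For every sufficiently small constant $\beta>0$ there is a $k$ for which these profiles are Nash equilibria of the UC game with $\alpha=\beta n$.
\end{enumerate}
In both games, $\ir=1+O(1/\log n)$ and $C/C^*=\Theta(\log n)$ as $n\to\infty$.
\end{theorem}

The network extends a de Bruijn shift graph \cite{dB}. An agent carries a word of length $D$, and reaches another by shifting $D$ times forward or $D$ times backward. We add accumulators that make these routes fail for some pairs, in such a way that the forward and backward routes never both fail. Thus almost everyone is within distance $D$, and a new edge saves little. We then show that no other choice of edges covers the failures as exactly.

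\subsubsection{The Network}

Fix the prime $Q=1009$ and let $q=8Q$. Let $H=\F_Q^2\times\F_8$. Let $E\subset\F_8$ be the four elements of trace zero, and note that $1\notin E$. Take an alphabet of $b$ letters and an odd length $D=2m-1\ge9$. Throughout, constants are independent of $b$ and $D$, and $o(1)$ refers to $b\to\infty$, uniformly in $D$.

A \emph{table} assigns to each ordered pair of letters an \emph{entry}, consisting of
\[
\text{a flag }f\in\{0,1\},\quad\text{a shift }\sigma\in H,\quad\theta\in\F_8,\quad\kappa,\nu\in E,\quad\tau:\F_Q^2\to\F_8 .
\]
We require $f(p,a)+f(a,p)\ge1$ for all letters $p,a$. The \emph{pattern} of a letter $a$ on a set $P$ of letters lists the entries at $(p,a)$ and $(a,p)$ for $p\in P$. A pattern is \emph{admissible} if it obeys the requirement on flags. We fix a table with the following property, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:table}
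There is a table such that, for every $P$ with $|P|\le10Q^2$, a uniformly random letter has each admissible pattern on $P$ with the same probability, up to a factor $1+o(1)$.
\end{lemma}

An agent $u$ consists of a word $u_1\dots u_D$ with $u_i\ne u_{i+2}$ for all $i$, two \emph{registers} $y\in\F_Q^{D-2}$ and $z\in\F_8^{D-1}$, and an \emph{accumulator} $(g,h)\in H$. The agents with a given word and given registers form a \emph{fiber}, which we identify with $H$.

An arc shifts the word and both registers by one place. It is described by sequences $X_0\dots X_D$, $Y_0\dots Y_{D-2}$ and $Z_0\dots Z_{D-1}$. Its tail carries these without their last terms, and its head carries them without their first terms. If the tail has accumulator $(g,h)$, the head has accumulator $(g',h')+\sigma$, where
\begin{equation}\label{eq:arc}
\begin{aligned}
g'&=(g_2,g_1)+f\cdot(Y_{m-2},Y_{m-1}),\\
h'&=h+Z_0+\kappa\cdot(Z_0+Z_{D-1})+\tau(Y_0,Y_{D-2})+\theta+\nu\cdot(Z_0+Z_{D-2}).
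\end{aligned}
\end{equation}
Here $f,\sigma,\kappa,\tau$ are read at $(X_0,X_D)$, and $\theta,\nu$ are read at $(X_0,X_{D-1})$.

Each arc is an edge of the network. The tail buys it if $Z_0+Z_{D-1}\in E$, and otherwise the head does. The condition on words excludes loops and opposite arcs. Every agent has $k=(b-1)q$ successors and $k$ predecessors, and buys the edges to half of each. There are $n=(b/(b-1))^2k^D$ agents.

The construction is symmetric under reversal. Reverse all arcs, words and registers, and replace $(g,h)$ by
\[
\Big(-g,\ h+\theta(u_1,u_D)+\nu(u_1,u_D)(z_1+z_{D-1})+\sum_iz_i\Big).
\]
Then \eqref{eq:arc} holds for the transposed table, with the two $\F_Q$-coordinates of $\sigma$ and the two arguments of $\tau$ exchanged. In the ownership rule $E$ becomes $1+E$, and we only use that this set is a coset of $E$. So every statement below has a mirror image.

\subsubsection{Distances}

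Call $t$ \emph{compatible} with $u$ if
\[
t_1\ne u_{D-1},\qquad t_2\ne u_D,\qquad t_{D-1}\ne u_1,\qquad t_D\ne u_2 .
\]
This says that the two words can be concatenated in either order.

\begin{lemma}\label{lem:reach}
Let $t$ be compatible with $u$. If $f(u_m,t_m)=1$, then exactly one directed walk of length $D$ leads from $u$ to each agent in the fiber of $t$. In all cases $\ell(u,t)\le D$.
\end{lemma}

\begin{proof}
Such a walk has three free symbols, which are shifted in and then out again. They are the first two new $y$-symbols $c_1,c_2$ and the first new $z$-symbol $\zeta$. Arc $i$ has $(X_0,X_D)=(u_i,t_i)$; let $f_i$ be its flag. Then $c_1$ and $c_2$ enter different coordinates of the final $g$, with nonzero coefficients $f_{m-1}+f_m$ and $f_m+f_{m+1}$. The symbol $\zeta$ enters only $h$, with coefficient
\begin{equation}\label{eq:omega}
\omega=1+\kappa(u_1,t_1)+\nu(u_2,t_1)+\kappa(u_D,t_D)+\nu(u_D,t_{D-1})\in1+E .
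\end{equation}
So the map from $(c_1,c_2,\zeta)$ to $H$ is a bijection. If $f(u_m,t_m)=0$, then $f(t_m,u_m)=1$, and we walk from $t$ to $u$ instead.
\end{proof}

The \emph{displacement} of a walk is its number of forward steps minus its number of backward steps. Its \emph{range} is the largest displacement of an initial segment minus the smallest. A walk of range $D-r$ preserves $r$ consecutive letters of the initial word. If its length is at most $D$, it starts within $r$ of one extreme displacement and ends within $r$ of the other. So there are at most $2(r+1)^2$ choices for the preserved letters and their final positions. In a random word, each letter is uniform on at least $b-2$ values given the others. Hence the walks of length at most $D$ and range $D-r$ from a fixed agent have at most
\begin{equation}\label{eq:range}
2(r+1)^2(b-2)^{-r}\,n
\end{equation}
endpoints.

\begin{lemma}\label{lem:gain}
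For all agents $u$ and $w$,
\[
\sum_t\ell(u,t)=(D+O(1/b))n\qquad\text{and}\qquad\sum_t\big(\ell(u,t)-1-\ell(w,t)\big)_+=O(n/b^2).
\]
\end{lemma}

\begin{proof}
Two backward and two forward steps rewrite the last two letters of $u$, and four more steps rewrite the first two. So every distance is at most $D+8$.

Suppose $t_1=u_{D-1}$ and $t_2\notin\{u_{D-2},u_D\}$. Step backward from $u$ to a word with first letter $p$, and then take $D-1$ forward steps to the fiber of $t$. By Lemma~\ref{lem:table} we can vary $p$ so that $\sigma(p,t_2)$ takes every value, while all other table values used by the walk stay fixed. Hence $\ell(u,t)\le D$. With the mirror image and Lemma~\ref{lem:reach}, this shows that, apart from $O(n/b^2)$ agents $t$,
\begin{equation}\label{eq:far}
\ell(u,t)>D\quad\text{implies}\quad t_2=u_D\ \text{ or }\ t_{D-1}=u_1 .
\end{equation}
Together with \eqref{eq:range}, this proves the first claim.

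If $t_2=u_D$, then $t$ is compatible with some successor of $u$ unless $t_1=u_D$, $t_{D-1}=u_2$ or $t_D=u_3$. With the mirror image, only $O(n/b^2)$ agents have $\ell(u,t)>D+1$.

By \eqref{eq:range}, agents with $\ell(w,t)\le D-2$ contribute $O(n/b^2)$ to the second sum. Every other term is at most $8$. So it remains to count the $t$ with $\ell(u,t)=D+1$ and $\ell(w,t)=D-1$. All but $O(n/b^2)$ of them satisfy \eqref{eq:far} and are reached from $w$ by a walk of range $D-1$, which forces $t_1=w_D$ or $t_D=w_1$. Two letters are thus prescribed, so there are $O(n/b^2)$ such agents.
\end{proof}

\subsubsection{Deviations}

\begin{lemma}\label{lem:loss}
Let $b$ be large. Suppose that $u$ drops $j\ge1$ of its edges and buys edges to a set $W$ of non-neighbors, with $|W|\le1.01j$. Then $\Omega(jn/b)$ agents become farther from $u$.
\end{lemma}

We first describe the routes of length at most $D$ that remain. The \emph{forward sphere} of an agent $w$ is the set of ends of directed walks of length $D-1$ from $w$. Its \emph{backward sphere} is the set of starts of such walks to $w$. In these definitions we ignore the condition on intermediate words, which can only enlarge the spheres.

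By \eqref{eq:range}, only $O(jn/b^2)$ agents are reached from $W\cup\{u\}$ by walks of length at most $D$ and range at most $D-2$. A walk from $u$ of length $D$ and range $D-1$ changes direction after its first step or before its last. These four kinds of walk end at agents violating the four conditions for compatibility. So, with $O(jn/b^2)$ exceptions, a compatible $t$ stays within distance $D$ only if it lies in one of the following:
\begin{itemize}
\item the forward sphere of a retained successor of $u$, or of a member of $W\cup\{u\}$;
\item the backward sphere of a retained predecessor of $u$, or of a member of $W\cup\{u\}$.
\end{itemize}
Call $t$ \emph{missed} if it is compatible with $u$ and lies in none of these spheres.

The forward sphere of $w$ contains only agents with $t_1=w_D$. We say that it has \emph{class} $w_D$ and \emph{key} $w_{m-1}$. The backward sphere contains only agents with $t_D=w_1$; it has class $w_1$ and key $w_{m+1}$. Forward and backward classes are regarded as distinct. The two keys of an agent always differ, and the listed spheres of retained neighbors all have key $u_m$. A sphere of a member of $W$ is a \emph{mimic} if its key is $u_m$.

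A dropped edge to a successor belongs to the class of that successor's forward sphere, and similarly for predecessors. A class contains at most $q/2$ dropped edges. We use four definitions:
\begin{itemize}
\item A class is \emph{weak} if it has $d\ge1$ dropped edges and at most $21d/20$ mimics.
\item A class is \emph{crowded} if it has at least $Q^2/2$ spheres from $W$.
\item A pair $(a,a')$ of a forward and a backward class is \emph{blocked} if, for some $p\ne u_m$, both classes have at least $q-1$ spheres from $W$ with key $p$.
\item The pair is \emph{open} if it is not blocked, $a\ne u_{D-1}$, $a'\ne u_2$, neither class is crowded, and at least one is weak.
\end{itemize}

\begin{lemma}\label{lem:count}
There are $\Omega(jb)$ open pairs.
\end{lemma}

\begin{proof}
There are at most $|W|$ mimics in total. So weak classes hold at least $j-\frac{20}{21}|W|\ge j/30$ dropped edges, and there are at least $j/(120Q)$ weak classes. In each direction at most $2|W|/Q^2$ classes are crowded. This number is at most $j/(480Q)$ and at most $0.02b$. Thus $\Omega(j)$ classes are weak and not crowded.

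Suppose first that in each direction at most $0.9k$ spheres from $W$ are not mimics. Then at most $0.9k/(q-1)\le0.91b$ classes in each direction occur in blocked pairs. Each weak, uncrowded class therefore lies in at least $0.06b$ open pairs, and we are done.

Otherwise, by symmetry, more than $0.9k$ forward spheres from $W$ are not mimics. At least $j-k/2$ dropped edges lead to successors. So weak forward classes hold at least
\[
(j-k/2)-(|W|-0.9k)\ge0.39k
\]
dropped edges, and there are at least $0.78(b-1)$ such classes. Let $n_p$ and $n'_p$ count the members of $W$ with forward key $p$ and backward key $p$. Since an agent's keys differ, $n_p+n'_p\le|W|$. Hence
\[
\sum_pn_pn'_p\le\frac14\sum_p(n_p+n'_p)^2\le\frac{|W|^2}2 .
\]
At most $|W|^2/(2(q-1)^2)\le0.52b^2$ pairs are blocked, and at most $0.04b^2$ have a crowded class. This leaves at least $0.2b^2$ open pairs. Since $j\le qb$, the claim follows.
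\end{proof}

\begin{lemma}\label{lem:cell}
For each open pair $(a,a')$, there are $\Omega(n/b^2)$ missed agents $t$ with $t_1=a$ and $t_D=a'$.
\end{lemma}

\begin{proof}
By symmetry, assume that the forward class $a$ is weak, with $d$ dropped edges. Only the listed spheres of classes $a$ and $a'$ matter, and each class has fewer than $Q^2$ of them. Divide them into \emph{groups} by direction and key. The forward group with key $u_m$ is the \emph{main} group. We will show that each group often leaves a hole in a fiber, and then align the holes.

\emph{Step 1: the other groups leave holes.} A walk of length $D-1$ between $w$ and a fiber has one free symbol $c\in\F_Q$. So a sphere has at most $Q$ points in a fiber. The symbol $c$ enters $g$ with coefficient
\[
f(w_{m-1},t_m)+f(w_m,t_{m+1})\ \text{ (forward)},\qquad f(t_{m-1},w_m)+f(t_m,w_{m+1})\ \text{ (backward)}.
\]
If this coefficient is zero, the sphere is \emph{flat}: its points in the fiber share one value of $g$.

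We restrict the word of $t$. Require $f(w_m,t_{m+1})=0$ for all the forward spheres, and $f(t_{m-1},w_m)=0$ for all the backward spheres. Require $f(t_m,u_m)=0$, which makes the backward group with key $u_m$ flat and forces $f(u_m,t_m)=1$. For any other key $p$ that occurs, one of its two groups has fewer than $q$ spheres, even counting a sphere of $u$, because the pair is not blocked. Make the other group flat by requiring $f(p,t_m)=0$ or $f(t_m,p)=0$, as appropriate. These requirements are admissible. Now every group except the main one has fewer than $q$ spheres, or consists of fewer than $Q^2$ flat spheres. As $|H|=qQ$, it does not cover the fiber.

\emph{Step 2: a random fiber.} By Lemma~\ref{lem:table}, a fraction $\Omega(b^{-2})$ of all words have $t_1=a$ and $t_D=a'$, are compatible with $u$, and meet these requirements. Choose one uniformly, and fix the registers of $t$ arbitrarily.

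For $2\le i\le D-1$, record the pattern of $t_i$ on the letters $w_{i-1},w_i,w_{i+1}$, where $w$ ranges over the agents whose spheres we are considering. These patterns determine all the spheres within the fiber. Regard each value of $\sigma,\theta,\kappa,\nu$ in a pattern, and each individual value of $\tau$, as a separate random variable. Given the other letters, $t_i$ is uniform on the letters with the required flags, with at most three letters excluded. Lemma~\ref{lem:table} therefore gives:
\begin{itemize}
\item[$(*)$] Any set of these variables at one position $i$ is uniform up to a factor $1+o(1)$, conditionally on all the other variables and all flags.
\end{itemize}

\emph{Step 3: the main group often leaves a hole.} By Lemma~\ref{lem:reach}, the points of the fiber are labelled by the triples $(c_1,c_2,\zeta)$, where $(c_1,\zeta)$ names the successor of $u$ through which the point is reached. The retained successors cover all but $dQ$ points, which we call \emph{lost}. The label $\zeta$ of a lost point lies in a fixed coset $E'$ of $E$, by the ownership rule.

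Let $w\in W\cup\{u\}$ have its forward sphere in the main group. Fix its free symbol $c$, and consider the resulting walk into the fiber. Arc $i$ of this walk reads $f,\sigma,\kappa,\tau$ at $(w_i,t_{i+1})$ and reads $\theta,\nu$ at $(w_i,t_i)$. Condition on all flags and shifts. This determines the $g$-coordinate of the endpoint, and so its labels $c_1,c_2$.

Let $\zeta_0$ be the last $z$-symbol of $w$. Let $v$ be the successor of $u$ named by $(c_1,\zeta_0)$, and take the walk from $v$ with free symbol $c_2$. The two walks end with the same $g$. If their final values of $h$ differ by $\xi$, then the endpoint of the walk from $w$ has label
\[
\zeta=\zeta_0+\xi/\omega,
\]
with $\omega$ as in \eqref{eq:omega}. There are three possibilities.

(i) The words of $w$ and $v$ differ. They agree at position $D$. If they differ at some $i\ge2$, the variable $\theta(w_i,t_i)$ occurs exactly once in $\xi$. If they differ at position $1$, the same holds for a value of $\tau$ read at $(w_1,t_2)$. By $(*)$, $\zeta$ is uniform up to a factor $1+o(1)$.

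(ii) The words agree, but the $y$-registers differ or $c\ne c_2$. Then on some arc $i\le D-2$ the two walks evaluate the same function $\tau$ at different arguments. Again $\zeta$ is nearly uniform.

(iii) The words, $y$-registers and free symbols agree. Then $w$ and $v$ have the same $g$, and $w\ne v$ since $w$ is not a neighbor of $u$. If their $z$-registers agree too, $\xi$ is a nonzero constant. Otherwise the registers differ at some position $i\le D-2$, and $\kappa(w_i,t_{i+1})$ has a nonzero coefficient in $\xi$. Either way, $\Pr[\xi=0]\le1/4+o(1)$.

In case (iii), the variable $\nu(u_D,t_{D-1})$ cancels from $\xi$, and it makes $\omega$ nearly uniform on $1+E$. The elements of $1+E$ are the roots of $X^4+X^2+X+1$, so their inverses sum to $1$. For $\xi\ne0$, the four possible values of $\zeta$ are thus distinct and sum to $\xi$. The four elements of $E'$ sum to $0$, so at most three of these values lie in $E'$. Hence $\Pr[\zeta\in E']\le\frac14+\frac34\cdot\frac34+o(1)$.

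In every case the endpoint is lost with probability at most $13/16+o(1)$. For $w=u$ we are in case (i), since no word is constant, and the probability is at most $d/8+o(1)$. The expected number of lost points covered by the main group is therefore at most
\[
\Big(\frac{21}{20}\cdot\frac{13}{16}+\frac18+o(1)\Big)dQ\le0.98\,dQ .
\]
So with probability at least $0.02$ the main group leaves a point uncovered.

\emph{Step 4: aligning the holes.} The variable $\sigma(p,t_m)$ translates the whole forward group with key $p$ by an arbitrary element of $H$, and affects no other group. The variable $\sigma(t_m,p)$ does the same for the backward group with key $p$. Condition on all flags and variables except these shifts for the groups other than the main one. Suppose the main group leaves a point uncovered. By Step 1, each other group avoids that point for some value of its shift. There are fewer than $2Q^2$ groups, so by $(*)$ they all avoid it with probability $\Omega(1)$.

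Thus a constant fraction of the fibers from Step 2 contain a missed agent. Fibers have constant size, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
By Lemmas~\ref{lem:count} and~\ref{lem:cell}, there are $\Omega(jn/b)$ missed agents. All were within distance $D$ of $u$, by Lemma~\ref{lem:reach}. Only $O(jn/b^2)$ of them remain so.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Fix a large $b$ and let $D$ grow. Consider a deviation that drops $j$ edges and buys edges to a set $W$ of non-neighbors; duplicating an existing edge never helps. Any shortened route begins with an edge to $W$ and then uses old edges. By Lemmas~\ref{lem:gain} and~\ref{lem:loss}, there are constants $K_1,K_2>0$ such that the decreases in distance total at most $K_1|W|n/b^2$, and the increases total at least $K_2jn/b$ whenever $|W|\le1.01j$.

In the UBBC game $|W|\le j$, so no deviation is profitable.

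In the UC game take $b=\lfloor K_2/(2\beta)\rfloor$. For small $\beta$ we have $101K_1n/b^2\le\alpha\le K_2n/(2b)$. If $|W|>1.01j$, the additional purchases cost more than $\alpha|W|/101$, which is at least the saving in distance. If $|W|\le1.01j$, the increases are at least $\alpha j+K_1|W|n/b^2$. Again no deviation is profitable.

Finally, $D=\log_kn-O(1/k)$, every agent buys $k$ edges, and $C^*=\Theta(n^2)$ in both games. The claims about costs follow from Lemma~\ref{lem:gain}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:con}

For large budgets $k=o(n^{1/3})$, equality and efficiency cannot be traded gradually. An inequality ratio of about $1+1/(2k)$ is free, and reducing the excess by any fixed proportion raises the social cost by at least about one half. Yet constant budgets do not force hubs to appear. Regular networks with asymptotically equal costs can be stable, although in our examples all agents are far from one another.

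Several gaps remain. For the fixed budgets of Theorem~\ref{thm:constant} and $0<\gamma<1/2$, our results place $\poe_\gamma$ only between about $3/2$ and $O(\log n)$, along the values of $n$ that we construct. We do not know whether it is bounded, or whether a constant budget permits exact equality for arbitrarily large $n$. The value $3/2$ is proved exact only for the family of Theorem~\ref{thm:tight}, and Theorem~\ref{thm:lower} does not cover $n^{1/3}\ll k\ll\sqrt n$. Finally, the budgets in Theorem~\ref{thm:constant} are enormous, and it would be interesting to know whether $k=2$ already suffices.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
For each unordered pair of distinct letters, choose its two entries uniformly subject to the flag requirement, independently of all other pairs. Give diagonal entries flag $1$ and arbitrary other values. For fixed $P$, the letters outside $P$ have independent uniform admissible patterns, and the number of patterns is bounded. By Hoeffding's inequality, each count is within $b^{2/3}$ of its mean except with probability $\exp(-\Omega(b^{1/3}))$. There are only $b^{O(1)}$ choices of $P$ and pattern.
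\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 1]
We blow up a projective plane, as is done in the study of sparse graphs of diameter $2$ \cite{PS}. Choose a prime $p\le k-1$ with $p=(1-o(1))k$. Take one \emph{hub} for each line of the plane of order $p$, and distribute the other agents as evenly as possible among the points. Also assign the hubs bijectively to the points. Each agent buys edges to the hubs of the $p+1$ lines through its point, omitting loops and edges that already exist.

Two hubs have a common neighbor at the intersection of their lines. Any agent reaches a non-hub through the hub of a line containing their two points. So the diameter is $2$. Every degree is at most $(p+1)\lceil n/(p^2+p+1)\rceil+O(k)=(1+o(1))n/k$.

Spend the remaining budgets one edge at a time, always on a non-neighbor that has received fewer than $2k$ of these extra edges. At least half of all agents have received so few, so this is possible. Degrees rise by $O(k)$. By Fact~\ref{fact:two}, the result is an efficient equilibrium. Each cost is $2(n-1)$ minus the agent's degree, which gives the bound on $\ir$.
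\end{proof}

For part 2 we use a subgraph of the polarity graph of a generalized quadrangle, known from the degree--diameter problem \cite{De,BSS}. Here $q=2k$ is an odd power of $2$. Equip projective $3$-space over $\F_q$ with a symplectic form. The $q+1$ totally isotropic lines through a point $x$ fill the plane $x^\perp$, and they are the only such lines in that plane.

\begin{fact}[Tits \cite{Ti}]
There is a bijection $\pi$ from points to totally isotropic lines such that $y\in\pi(x)$ if and only if $x\in\pi(y)$. The set $\mathcal O=\{x:x\in\pi(x)\}$ has $q^2+1$ points, no three collinear, and meets each line $\pi(x)$ in exactly one point $\hat x$. The collineations commuting with $\pi$ act $2$-transitively on $\mathcal O$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 2]
The agents are the $q^3+q$ points outside $\mathcal O$, and $x$ is adjacent to $y$ if $y\in\pi(x)$. The graph is $q$-regular, so an Eulerian orientation gives each agent $k$ edges to buy. The ball of radius $2$ about $x$ lies in $\pi(x)\cup x^\perp$.

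Every agent $x$ is the unique point of $\pi(\hat x)\cap z^\perp$, where $z$ is any point of $\mathcal O\cap x^\perp$ other than $\hat x$. By $2$-transitivity the graph is vertex-transitive, so the profile is egalitarian.

\emph{Distances.} The planes $y^\perp$ with $y\in\pi(u)$ are the $q+1$ planes through $\pi(u)$. So for each $t\notin\pi(u)$ there are points $y\in\pi(u)$ and $z\in\pi(y)$ with $t\in\pi(z)$. This is a walk in our graph unless $y$ or $z$ lies in $\mathcal O$. Hence the set $\Phi(u)$ of agents at distance more than $3$ from $u$ satisfies
\[
\Phi(u)\subseteq\hat u^\perp\cup\bigcup_{z\in\mathcal O\cap u^\perp}\pi(z).
\]
The union has $q+1$ lines, so $|\Phi(u)|=O(q^2)$. Thus the diameter is at most $6$, and every cost is $3n+O(q^2)$. This gives the stated social cost.

If $\hat t\ne\hat u$, then $\pi(u)$ meets $\hat t^\perp$ in one point. It meets $\pi(z)$ only if $z\in u^\perp$, and the line $t^\perp\cap u^\perp$ has at most two points in $\mathcal O$. So at most three neighbors of $u$ lie in $\Phi(t)$. Hence $\ell(u,t)\le4$ for all $t\notin\pi(\hat u)$.

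\emph{Stability.} Let $u$ drop $j$ edges, $1\le j\le q/2$, and buy at most $j$ edges to non-neighbors. An edge to $w$ can shorten the distance only to agents in $\pi(\hat u)\cup\{w\}\cup\pi(w)$ or in $\Phi(u)\cap w^\perp$. The plane $w^\perp$ meets $\hat u^\perp$ in a line, and meets each $\pi(z)$ with $z\in\mathcal O\setminus\{\hat w\}$ in one point. So the total saving is $O(jq)$.

A dropped neighbor $v$ reaches $(q-1)^2$ agents of $v^\perp\setminus\pi(u)$ in two hops. These sets are disjoint for different $v$, and they avoid $y^\perp$ for every retained neighbor $y$. Also $\pi(y)\subseteq u^\perp$ for such $y$. So one of these agents stays within distance $3$ only if it lies in $u^\perp$, or in $w^\perp\cup\pi(w)$ for a new neighbor $w$. Distinct planes share $q+1$ points. Therefore at least
\[
j\big((q-1)^2-(j+2)(q+1)\big)\ge j\big(q^2/2-O(q)\big)
\]
agents become farther from $u$. For large $q$ this exceeds the saving.
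\end{proof}

\end{document}
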